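# RANDOM PENALISATION DIRECTIONS AND THE LENGTH OF THE QUADRATURE-SPARSIFICATION PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of events on the regularisation path of the penalised squared-kernel-discrepancy problem of Gauthier and Suykens is studied as a function of the penalisation direction. The trace penalisation is randomised by independent Weibull factors with shape parameter $p$; the kernel and the initial measure are arbitrary and are not perturbed. For $p>2$, the exact path is shown to reach a relative discrepancy of order $1/n$ after $\mathcal O(n)$ events on average, whatever the number of candidate points, and this order is optimal. For $1\le p\le2$, the worst-case expected number of events is $n^{1/2+1/p+o(1)}$, and without randomisation it is not bounded by any function of $n$. For kernels whose entropy numbers decay like $n^{-\beta}$, the same directions give the optimal discrepancy $n^{-2\beta}$ with $\mathcal O(n)$ points, and the worst-case expected number of events is $n^{\max\{1,\,\beta+1/p\}+o(1)}$.

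**Key words.** sparse quadrature, squared-kernel discrepancy, regularisation path, random penalisation, stopping set, metric entropy.

**AMS subject classifications.** 65D32, 90C20, 90C31, 60D05

## 1. Introduction

Gauthier and Suykens [4] sparsify a quadrature with $N$ points by minimising the squared-kernel discrepancy plus a linear penalty $\alpha\,\mathbf d^T\mathbf v$ on the weights. The *penalisation direction* $\mathbf d$ is left to the user. We ask whether it can be chosen so that the exact regularisation path is short for every kernel and every initial measure.

**1.1. Motivations.** As $\alpha$ decreases, points enter and leave the support, and the homotopy method has to process each of these *events*. The general bound of [4, Section 7.1] is $2^N-1$ events. In the two-dimensional example of that article, about 4000 events precede a solution with 160 points. The choice of an efficient direction is raised there as an open problem, with regard to sparsity and accuracy; its effect on the number of events is not examined.

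Exponentially long paths exist for support-vector machines [3] and for the lasso [9]. Polynomial bounds are known after a Gaussian perturbation of the data [8, 13]. They grow with the number of variables: for noise level $\sigma$, the bound of [13, Theorem 5.9] is at least of order $N^{7/2}\sigma^{-2}$. One may also settle for an approximate path [9]. In quadrature-sparsification the data define the operator to be approximated, whereas the penalty is only a device for obtaining sparsity. It is thus natural to keep the data and to randomise the penalty.

**1.2. Contribution and organisation of the paper.** We introduce a family of random directions, indexed by $p\ge1$, which only involve the initial weights and the diagonal of the kernel. Theorem 3.1 bounds the sparsity, the discrepancy and the number of events, independently of $N$. For $p>2$ and without any assumption on the kernel, the number of events is at most proportional to the number of points that the requested accuracy requires in the worst case. Theorem 3.2 shows that all the exponents are sharp, so that $p=2$ is a true threshold. To our knowledge, no bound independent of $N$ was available for the exact path on arbitrary data. The accuracy rates are not the new element, since positive quadratures with optimal rates are known by other constructions; see [11], and [5] for earlier bounds.

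Several ingredients have antecedents. Random penalty weights appear in the randomised lasso [10]. Kelner and Spielman [6] perturb the right-hand sides of a linear program and bound a number of pivots through the length of a curve. Lemma 4.1 is an instance of the likelihood-ratio identity for stopping sets [15], close to the conditioning argument of [1]. The Gaussian averaging behind Lemma 4.2 comes from PAC-Bayesian margin bounds [7], and Section 6 uses the classical idea of composing sawtooth maps, as in [14].

Section 2 fixes the framework and Section 3 states the main results. Sections 4 and 5 develop the upper bounds, Section 6 describes kernels with long paths, and Section 7 concludes. All proofs are gathered in Appendix A.

## 2. Notations and background

**2.1. The penalised problem and its path.** Let $K$ be a symmetric positive-semidefinite kernel and let $\mu=\sum_{k=1}^N\omega_k\delta_{x_k}$, with $\omega_k>0$ and $K_{kk}=K(x_k,x_k)>0$. Let $\mathbf S$ be the matrix with entries $K^2(x_i,x_j)$, and let $\mathcal G$ be the span of the functions $K^2(x_k,\cdot)$ in the reproducing kernel Hilbert space (RKHS) of $K^2$. For $\nu=\sum_kv_k\delta_{x_k}$, put $g_\nu=\sum_kv_kK^2(x_k,\cdot)$. The squared-kernel discrepancy
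$$D_{K^2}(\mu,\nu)=(\boldsymbol\omega-\mathbf v)^T\mathbf S(\boldsymbol\omega-\mathbf v)=\|g_\mu-g_\nu\|^2$$
is the squared Hilbert-Schmidt distance between the integral operators defined by $K$ and the two measures [4]. For $\mathbf d>0$ and $\alpha>0$, we consider the problem
$$\underset{\mathbf v\ge0}{\text{minimise}}\quad\tfrac12(\boldsymbol\omega-\mathbf v)^T\mathbf S(\boldsymbol\omega-\mathbf v)+\alpha\,\mathbf d^T\mathbf v. \tag{2.1}$$
A vector $\mathbf v\ge0$ solves (2.1) if and only if the residual $y=(g_\mu-g_\nu)/\alpha$ satisfies
$$y(x_k)\le d_k\text{ for all }k,\text{ with equality whenever }v_k>0. \tag{2.2}$$
We denote a solution by $\nu_\alpha$. The residual is unique, and so is the *sparsity pattern* $J_\alpha=\{k:y(x_k)=d_k\}$, which contains the support of $\nu_\alpha$. An event occurs at each value of $\alpha$ where the pattern is not locally constant. We write $M_\alpha$ for the number of events in $[\alpha,\infty)$.

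**2.2. Randomised trace penalisation.** Let $\tau=\sum_k\omega_kK_{kk}$ be the trace of the initial operator, and put $\pi_k=\omega_kK_{kk}/\tau$.

**Definition 2.1.** *Let $1\le p<\infty$, and let $\xi_1,\dots,\xi_N$ be independent standard exponential variables. The random direction with shape $p$ is given by*
$$d_k=K_{kk}\,\zeta_k,\qquad\zeta_k=(\xi_k/\pi_k)^{1/p}.$$

The direction is drawn once and used along the whole path. The limit $p\to\infty$ is the trace penalisation of [4, Remark 9.1].

Introduce the unit vectors $\phi_k=K^2(x_k,\cdot)/K_{kk}$, put $g=\sum_k\pi_k\phi_k$, and write $h[k]=(h|\phi_k)$ for $h\in\mathcal G$. With $t=\tau/\alpha$ and $u_k=K_{kk}v_k/\alpha$, the residual is $y_t=tg-\sum_ku_k\phi_k$. By (2.2), it is the projection of $tg$ onto the polyhedron
$$\mathcal P=\{h\in\mathcal G:h[k]\le\zeta_k\text{ for all }k\}.$$
In particular, $t\mapsto y_t$ is continuous and piecewise affine, and
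$$\|y_t\|^2+\sum_k\zeta_ku_k=t\,(g|y_t),\qquad D_{K^2}(\mu,\nu_\alpha)=\tau^2\|y_t\|^2/t^2. \tag{2.3}$$
We set $J(t)=J_{\tau/t}$ and denote cardinality by $|\cdot|$.

**2.3. Regularity classes.**

**Definition 2.2.** *Every pair $(K,\mu)$ is called $\frac12$-regular. For $\beta>\frac12$, the pair is $\beta$-regular with constant $H$ if, for all $0<\delta\le1$, the set $\mathcal F=\{(h[k])_{k\le N}:\|h\|\le1\}$ can be covered by at most $\exp(H\delta^{-1/\beta})$ sup-norm balls of radius $\delta$.*

Suppose that $K(x,x)=1$ on a ball of $\mathbb R^D$ containing the points, and that the RKHS of $K^2$ embeds in the $L^2$-Sobolev space of order $s>D/2$. The entropy numbers of that space in the sup norm decay like $n^{-s/D}$, see [2]. The pair is then $(s/D)$-regular, with $H$ independent of $\mu$.

Throughout, $C$ denotes constants that depend only on $p$, $\beta$ and $H$, and only on $p$ when $\beta=\frac12$.

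## 3. Length of the regularisation path

For $n\ge1$, we set $\alpha(n)=\tau\,n^{-2\beta-1/p}$.

**Theorem 3.1.** *Let $(K,\mu)$ be $\beta$-regular and let $\mathbf d$ be the random direction with shape $p$. For all $n\ge1$,*
$$\sup_{\alpha\ge\alpha(n)}\mathbb E|J_\alpha|\le Cn,\qquad\mathbb E\,D_{K^2}(\mu,\nu_{\alpha(n)})\le C\tau^2n^{-2\beta},$$
*and*
$$\mathbb E\,M_{\alpha(n)}\le\begin{cases}Cn&\text{if }\beta+1/p<1,\\ Cn^{\beta+1/p}\log^2(en)&\text{otherwise.}\end{cases}$$

In particular, for any kernel, any $\mu$ and any $p>2$, an expected discrepancy at most $C\tau^2/n$ is reached after at most $Cn$ events on average.

**Theorem 3.2.** *Let $p\ge1$ and $\beta\ge\frac12$. There exist $H,c>0$ such that, for every $\delta>0$ and all large $n$, some $\beta$-regular pair with constant $H$ has the following properties.*

- *(a) Every measure $\nu$ supported by at most $cn$ of the points satisfies $D_{K^2}(\mu,\nu)\ge c\tau^2n^{-2\beta}$.*
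- *(b) For the random direction with shape $p$, with probability tending to $1$ as $n\to\infty$, there is $\alpha\ge\alpha(n)$ such that*
$$D_{K^2}(\mu,\nu_\alpha)\ge c\tau^2n^{-2\beta}\quad\text{and}\quad M_\alpha\ge\max\{cn,\ n^{\beta+1/p-\delta}\}.$$

For arbitrary kernels, exponential factors ($p=1$) may thus produce $n^{3/2-o(1)}$ events, whereas their cube roots produce $\mathcal O(n)$.

**Remark 3.1** (No randomisation). Theorem 3.1 fails for the trace penalisation. Take $K_{kk}=1$ and $K(x_i,x_j)=2^{-1/2}$ for $i\ne j$, and let $\boldsymbol\omega$ be a probability vector with distinct entries, all at least $0.9/N$. For $\mathbf d=\mathbf 1$, condition (2.2) gives $v_k=(\omega_k-\theta)_+$, with a common threshold $\theta$ continuous in $\alpha$. The points therefore enter one by one. When the last one enters, $\mathbf 1^T\mathbf v\le0.1$, so that $N$ events have occurred and the discrepancy still exceeds $0.4\,\tau^2$. ◁

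**Remark 3.2** (Examples). The direction does not depend on $\beta$. For the kernel $\exp(-\|x-x'\|)$ on a ball of $\mathbb R^D$, with $D\ge2$, we have $\beta=(D+1)/(2D)$. Any $p>2D/(D-1)$ then gives discrepancy $\mathcal O(\tau^2n^{-1-1/D})$ after $\mathcal O(n)$ events. The Gaussian kernel on a ball is $\beta$-regular for every $\beta$, so that discrepancy $\epsilon^2\tau^2$ is reached within $\epsilon^{-1-o(1)}$ events. Both statements hold in expectation. ◁

## 4. The sparsity pattern as a random sample

For $A\subset\{1,\dots,N\}$, define
$$\Lambda_t(A)=\sum_{k\in A}\pi_k\,y_t[k]_+^p,\qquad\Lambda_t=\Lambda_t(\{1,\dots,N\}).$$
By Hölder's inequality,
$$(g|y_t)\le\Lambda_t^{1/p}. \tag{4.1}$$
Although $J(t)$ is produced by an optimisation, it satisfies the exponential identity of a Poisson sample whose intensity is the random measure $\Lambda_t(\cdot)$.

**Lemma 4.1.** *For every fixed $t$, every fixed set $A$ and every $\theta>0$,*
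$$\mathbb E\big[\theta^{|J(t)\cap A|}\,e^{(1-\theta)\Lambda_t(A)}\big]=1.$$
*In particular, $\mathbb E|J(t)|=\mathbb E\Lambda_t$.*

**Proposition 4.1.** *For a $\beta$-regular pair, $n\ge1$ and $t\le n^{2\beta+1/p}$, we have $\mathbb E\Lambda_t\le Cn$.*

The next lemma is the central step. A function vanishing on $J(t)$ has to be small on most of the region where new points may enter, even if it is chosen after $J(t)$ is known.

**Lemma 4.2.** *Consider a $\beta$-regular pair, fix $t$, and put $L=1+|J(t)|+\Lambda_t$. There is a random variable $X\ge0$, with $\mathbb P(X>x)\le e^{-x}$ for $x\ge0$, such that*
$$\Lambda_t\big(\{k:|h[k]|>s\}\big)\le4X+Cs^{-1/\beta}\log(esL^\beta)$$
*for all $s\in[L^{-\beta},1]$ and all unit vectors $h$ with $h[k]=0$ on $J(t)$.*

## 5. Counting the events

The velocity of the residual vanishes on $J(t)$. The rate of events per unit length of the curve $t\mapsto y_t$ is therefore controlled by
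$$W_t=\sup\Big\{\sum_k\pi_k\,y_t[k]_+^{p-1}\,|h[k]|\ :\ \|h\|\le1,\ h[k]=0\text{ on }J(t)\Big\},$$
with the convention $0^0=1$.

**Proposition 5.1.** *For all $T>0$,*
$$\mathbb E\,M_{\tau/T}\le p\,\big(\mathbb E(g|y_T)\big)^{1/2}\Big(\int_0^T\mathbb EW_t^2\,dt\Big)^{1/2}.$$

**Lemma 5.1.** *Consider a $\beta$-regular pair and assume that $\mathbb E|J(t)|\le n$, with $n\ge1$. Then $(\mathbb EW_t^2)^{1/2}$ is at most $Cn^{1-1/p-\beta}$ if $\beta+1/p<1$, and at most $C\log^2(en)$ otherwise.*

**Remark 5.1** (Non-negative lasso). Lemmas 4.1, 4.2 and 5.1 and Proposition 5.1 hold, with the same proofs, for arbitrary unit vectors $\phi_k$ and an arbitrary response $g$. Consider the non-negative lasso with penalty $\alpha\sum_k\xi_k^{1/p}v_k$, where $p>2$. Take $\pi_k=1/N$ and $T=N^{1/p}/\alpha$, and use $|J(t)|\le N$ and $(g|y_T)\le T\|g\|^2$. For every design with unit columns, the expected number of events in $[\alpha,\infty)$ is then at most $C\sqrt N\,\|g\|/\alpha$. ◁

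## 6. Kernels with long paths

The pairs of Theorem 3.2 combine two parts. A cloud of $n$ points, absorbed gradually as $\alpha$ decreases, provides a slowly moving parameter. A family of $\mathcal O(\log n)$ other points converts this motion into rapid oscillations.

**6.1. A cascade of sawtooth maps.** Let $b$ be a positive multiple of $4$, and put $B=100b^3$ and $\ell_j=(8b)^{-j}$. For variables $w_{ji}\ge0$, with $1\le j\le m$ and $|i|\le b$, define
$$U_j=\sum_iw_{ji},\qquad s_j=\sum_ii\,w_{ji},\qquad I_{j+1}=b\sum_i(-1)^iw_{ji}.$$
Given an input $I_1\in[-2b,2b]$ and perturbations $|\chi_{ji}|\le1/32$, we minimise over $w\ge0$ the strongly convex function
$$\mathcal E=\frac12\sum_{j=1}^m\ell_j^2\Big[(s_j-I_j)^2+B(U_j-1)^2+\sum_i\Big(i^2w_{ji}+\frac{w_{ji}^2}B+2\chi_{ji}w_{ji}\Big)\Big].$$
Let $\Delta_{ji}\ge0$ be the value of $\ell_j^{-2}\,\partial\mathcal E/\partial w_{ji}$ at the minimiser.

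**Lemma 6.1.** *At the minimiser, $U_j\le2$ and $\Delta_{ji}\le10b^2$. If $I_1$ and $\chi$ vary continuously along an interval on which $I_1$ takes both values $\pm b/2$, then the set $\{(j,i):\Delta_{ji}=0\}$ fails to be locally constant at no fewer than $\frac12(b/2)^m$ points.*

**6.2. Realisation by a squared kernel.** Fix $b$ and $0<\varepsilon<1/(3p)$. Here and in the proof of Theorem 3.2, asymptotic notation refers to $n\to\infty$ with $b,\varepsilon,p,\beta$ fixed. Let $m=\mathcal O(\log n)$ be the largest integer with $\ell_m\ge n^{3\varepsilon-\beta-1/p}$, and put
$$\eta=n^{-\beta-\varepsilon},\qquad\lambda=(\log n)^{-3\beta},\qquad\sigma=n^{1/2-\beta}.$$

Write $I_1=b(4\rho-5/2)$, with $\rho\in[\frac13,1]$. In the variables $\ell_jw_{ji}$, the Hessian of $\mathcal E$ has entries $\mathcal O(1)$ and eigenvalues at least $1/B$. For $\chi=0$, the linear coefficients are affine in $\rho$ and of size $\mathcal O(\ell_j)$. Let $\mathbf a_{ji}$ be the columns of the square root of the Hessian. Completing the square, we obtain, up to a term independent of $w$,
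$$\mathcal E=\tfrac12\|\mathbf z\|^2+\sum_{j,i}\ell_j^2\chi_{ji}w_{ji},\qquad\mathbf z=\rho\,\mathbf c-\mathbf c'-\sum_{j,i}\ell_jw_{ji}\mathbf a_{ji},$$
where $\mathbf a_{ji}$, $\mathbf c$ and $\mathbf c'$ have norm $\mathcal O(1)$.

We append to these vectors a last coordinate, equal to $0$, $4R$ and $R$, respectively; this does not change the minimiser. The vectors now lie in $\mathbb R^r$, with $r=\mathcal O(\log n)$. The last coordinate of $\mathbf z$ is at least $R/3$, and at the minimiser the remaining part has norm $\mathcal O(1)$. For a large enough constant $R$, we thus have, at the minimiser,
$$\mathbf z\cdot\mathbf c'\ge1\qquad\text{and}\qquad\mathbf z\cdot\mathbf a_{ji}=\ell_j(\chi_{ji}-\Delta_{ji})=\mathcal O(\ell_j). \tag{6.1}$$

Let $\mathbf e_0,\dots,\mathbf e_r$ be the canonical basis of $\mathbb R\times\mathbb R^r$. The measure $\mu$ has four families of points.

| family | locations | weights |
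|---|---|---|
| anchors | $0$; $\pm\mathbf e_i$ for $0\le i\le r$; $\mathbf e_i+\mathbf e_l$ for $1\le i<l\le r$ | equal, with sum $1$ |
| switches | $x_{ji}=(1,\mathbf a_{ji})$ | $\omega_{ji}=n^{-\varepsilon}(\ell_m/\ell_j)^p$ |
| counterweight | $x_*=(1,\mathbf a_*)$, with $\mathbf a_*=-n^\varepsilon(\eta\mathbf c'+\sum\omega_{ji}\mathbf a_{ji})$ | $n^{-\varepsilon}$ |
| cloud | $n$ distinct copies of $x_c=(1,\eta\mathbf c)$ | $1/n$ each |

All locations have norm $\mathcal O(1)$, and $N=n+\mathcal O(\log^2n)$. The kernel matrix is that of $K_0(x,x')=1+\lambda^2x\cdot x'$, except that the diagonal entries of the cloud are raised to $(K_0^2(x_c,x_c)+\sigma^2)^{1/2}$. It is positive-semidefinite, and $\mathbf S$ is the matrix of $K_0^2$ with $\sigma^2$ added to the diagonal of the cloud.

## 7. Conclusion

A random penalisation direction, computed in $\mathcal O(N)$ operations, gives guarantees on sparsity, accuracy and path length that do not depend on the number of candidate points. The worst-case expected length is linear in $n$ when $\beta+1/p<1$, and has exponent exactly $\beta+1/p$ otherwise.

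On the boundary $\beta+1/p=1$, a factor $\log^2n$ separates our two bounds. The constants have not been optimised, and the practical choice of $p$ has not been tested numerically. The bounds are expressed through the support size $n$ guaranteed for a regularity class; a given kernel may have a much smaller support.

## Appendix A. Proofs

We repeatedly use that a projection onto a polyhedron is unchanged when constraints that are slack at the projected point are removed. Let $y_t^{-k}$ be the projection of $tg$ with the $k$-th constraint removed, and put $f_k(t)=y_t^{-k}[k]$. The function $f_k$ is continuous, piecewise affine and independent of $\zeta_k$, and
$$k\in J(t)\iff f_k(t)\ge\zeta_k,\qquad y_t[k]=\min\{f_k(t),\zeta_k\}. \tag{A.1}$$
For $s>0$, we have $\mathbb P(\zeta_k>s)=e^{-\pi_ks^p}$, and $\zeta_k$ has density $p\pi_ks^{p-1}\mathbb P(\zeta_k>s)$.

*Proof of Lemma 4.1.* For an index set $I$, let $y^I$ be the projection of $tg$ when only the constraints in $I$ are kept. It depends only on $(\zeta_k)_{k\in I}$. We have $J(t)=I$ if and only if $y^I[k]=\zeta_k$ on $I$ and $y^I[k]<\zeta_k$ off $I$, and then $y_t=y^I$. Integrating out the variables off $I$ gives, for measurable $\psi\ge0$,
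$$\mathbb E\,\psi(J(t),y_t)=\sum_I\int\psi(I,y^I)\,\mathbb 1\{y^I[k]=\zeta_k\text{ on }I\}\;e^{-\sum_{k=1}^N\pi_ky^I[k]_+^p}\prod_{k\in I}p\pi_k\zeta_k^{p-1}d\zeta_k.$$
With $g$ kept fixed, this formula holds for any positive rates in the law of $\zeta$. Apply it with $\psi=1$ and with the rates multiplied by $\theta$ on $A$. The left-hand side is $1$, and the right-hand side is the expectation in the statement, under the original rates.

The last assertion follows by differentiating at $\theta=1$. This is legitimate because $|J(t)|\le N$ and $\Lambda_t\le\sum_k\xi_k$. $\square$

*Proof of Proposition 4.1.* Assume first that $\beta=\frac12$, and put $\bar n=\mathbb E\Lambda_t$. By (2.2), $y_t$ is the projection of $tg-u_k\phi_k$ onto the polyhedron without its $k$-th constraint. Hence $\|y_t-y_t^{-k}\|\le u_k$, and so $u_k\ge(f_k(t)-\zeta_k)_+$. Using the density of $\zeta_k$ and (A.1),
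$$\mathbb E[\zeta_ku_k]\ge p\pi_k\,\mathbb E\int_0^{y_t[k]_+}s^p\,(f_k(t)-s)\,ds\ge\frac{p\,\pi_k}{(p+1)(p+2)}\,\mathbb E\,y_t[k]_+^{p+2}.$$
We sum over $k$ and apply Jensen's inequality, (2.3) and (4.1):
$$\frac p{(p+1)(p+2)}\,\bar n^{1+2/p}\le t\,\mathbb E(g|y_t)\le t\,\bar n^{1/p}.$$
Since $t\le n^{1+1/p}$, this gives $\bar n\le(p+5)n$.

Now let $\beta>\frac12$ and $x\ge n$. On the event $\Lambda_t\ge x$, the vector $h=(x/\Lambda_t)^{1/p}y_t$ belongs to $\mathcal P$ and satisfies $\sum_k\pi_kh[k]_+^p=x$. By (2.3) and (4.1), $\|h\|^2\le tx^{1/p}\le n^{2\beta}x^{2/p}$.

Cover $n^\beta x^{1/p}\mathcal F$ by at most $e^{16Hn}$ sup-norm balls of radius $x^{1/p}/4$, and subtract this radius from every coordinate of the centres. One of the resulting deterministic vectors $\mathbf f$ satisfies
$$h[k]-x^{1/p}/2\le\mathbf f_k\le h[k]\le\zeta_k\quad\text{for all }k.$$
By Minkowski's inequality, $\sum_k\pi_k(\mathbf f_k)_+^p\ge2^{-p}x$. A fixed vector with this last property lies below $\zeta$ with probability at most $\exp(-2^{-p}x)$. Thus $\mathbb P(\Lambda_t\ge x)\le\exp(16Hn-2^{-p}x)$, and the result follows by integration. $\square$

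*Proof of Lemma 4.2.* Let $\mathbb Q$ be any fixed probability distribution on index sets. By Lemma 4.1 with $\theta=1/e$, and since $1-1/e\ge\frac12$, the variable
$$Z=\sum_A\mathbb Q(A)\exp\big(\tfrac12\Lambda_t(A)-|J(t)\cap A|\big)$$
has mean at most $1$. Hence $X=(\log Z)_+$ has the required tail. Let $h$ and $s$ be as in the statement, and put $A_s=\{k:|h[k]|>s\}$. We choose $\mathbb Q$ independently of $h$ and $s$.

For $\beta=\frac12$, draw an integer $a\ge1$ with probability $2^{-a}$ and a standard Gaussian vector $G$ in $\mathcal G$. Let $\mathbb Q$ be the law of $A=\{k:|G[k]|>a\}$. Write $G=\gamma h+G'$, where $\gamma$ is standard normal and independent of $G'\perp h$. Condition on $a$ and on a value $\gamma>a/s$.

- For $k\in J(t)$, the variable $G[k]=G'[k]$ is standard normal, so $k\in A$ with probability at most $e^{-a^2/2}$.
- For $k\in A_s$, we have $|\gamma h[k]|>a$, so $k\in A$ with probability at least $\frac12$, by symmetry of $G'$.

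We have $\mathbb P(\gamma>x)\ge e^{-2x^2}$ for $x\ge1$. Jensen's inequality in $G'$ therefore gives, for every integer $a\ge1$,
$$Z\ge2^{-a}e^{-2a^2/s^2}\exp\big(\tfrac14\Lambda_t(A_s)-Le^{-a^2/2}\big).$$
Thus $\Lambda_t(A_s)\le4(X+3a^2/s^2+Le^{-a^2/2})$. Taking $a=\lceil2\log^{1/2}(esL^{1/2})\rceil$ makes $Le^{-a^2/2}\le s^{-2}$, which proves the claim.

For $\beta>\frac12$, draw $a$ as before, and then a uniformly random centre $\mathbf f$ of a minimal covering of $\mathcal F$ with radius $2^{-a}$. Let $\mathbb Q$ be the law of $A=\{k:|\mathbf f_k|>2^{-a}\}$. Consider the integer $a$ with $s/4<2^{-a}\le s/2$, and a centre within $2^{-a}$ of $(h[k])_k$. Its set $A$ contains $A_s$ and is disjoint from $J(t)$. Consequently,
$$\tfrac12\Lambda_t(A_s)\le X+a\log2+H2^{a/\beta}\le X+Cs^{-1/\beta}.\qquad\square$$

*Proof of Proposition 5.1.* By (A.1), an event at $t$ requires $f_k(t)=\zeta_k$ for some $k$. We condition on $f_k$ and change variables on each of its affine pieces; constant pieces meet the level $\zeta_k$ with probability $0$. This gives
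$$\mathbb E\,|\{t\le T:f_k(t)=\zeta_k\}|=p\pi_k\,\mathbb E\int_0^T|f_k'(t)|\,f_k(t)_+^{p-1}\,\mathbb 1\{0<f_k(t)<\zeta_k\}\,dt.$$
On the open set where $f_k(t)<\zeta_k$, we have $f_k(t)=y_t[k]$. Hence
$$\mathbb E\,M_{\tau/T}\le p\,\mathbb E\int_0^T\sum_k\pi_k\,y_t[k]_+^{p-1}\,|\dot y_t[k]|\,dt.$$
If $k\in J(t)$, the map $s\mapsto y_s[k]$ is maximal at $s=t$, so $\dot y_t[k]=0$ wherever the derivative exists. The sum is thus at most $\|\dot y_t\|W_t$.

Projections are firmly non-expansive, so $\|\dot y_t\|^2\le(g|\dot y_t)$. Since $y_0=0$, we obtain $\int_0^T\|\dot y_t\|^2dt\le(g|y_T)$. The Cauchy-Schwarz inequality concludes the proof. $\square$

*Proof of Lemma 5.1.* Put $q=1-1/p$. For a unit vector $h$ vanishing on $J(t)$, Hölder's inequality gives
$$\sum_k\pi_k\,y_t[k]_+^{p-1}|h[k]|=\int_0^1\sum_{k\in A_s}\pi_k\,y_t[k]_+^{p-1}\,ds\le\int_0^1\Lambda_t(A_s)^q\,ds.$$
We use $\Lambda_t(A_s)\le L$ for $s\le L^{-\beta}$, and Lemma 4.2 for larger $s$. With $x=sL^\beta$, this yields
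$$W_t\le(4X)^q+CL^{q-\beta}\Big(1+\int_1^{L^\beta}x^{-q/\beta}\log^q(ex)\,dx\Big).$$
Moreover, $\mathbb EX^2\le2$ and $\mathbb EL\le3n$.

If $q>\beta$, the integral is bounded. Since $2(q-\beta)<1$, Jensen's inequality gives $\mathbb EW_t^2\le Cn^{2(q-\beta)}$.

If $q\le\beta$, then $L^{q-\beta}x^{-q/\beta}\le1/x$ on the range of integration, so $W_t\le(4X)^q+C\log^2(eL)$. We conclude by applying Jensen's inequality to $x\mapsto\log^4(e^3x)$, which is concave on $[1,\infty)$. $\square$

*Proof of Theorem 3.1.* Let $T=n^{2\beta+1/p}$. The sparsity bound follows from Lemma 4.1 and Proposition 4.1. By (4.1), we have $\mathbb E(g|y_T)\le Cn^{1/p}$, so (2.3) bounds the expected discrepancy by $C\tau^2n^{1/p}/T=C\tau^2n^{-2\beta}$. Finally, Proposition 5.1 gives
$$\mathbb E\,M_{\alpha(n)}\le Cn^{\beta+1/p}\sup_{t\le T}(\mathbb EW_t^2)^{1/2},$$
and Lemma 5.1 applies with $Cn$ in place of $n$. $\square$

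*Proof of Lemma 6.1.* Differentiation gives
$$\Delta_{ji}=i(s_j-I_j)+\frac{i^2}2+B(U_j-1)+E_{ji},\qquad E_{ji}=\frac{w_{ji}}B+\chi_{ji}-\frac{(-1)^i}{64b}(s_{j+1}-I_{j+1}),$$
where the last term is absent for $j=m$. We have $\Delta_{ji}=0$ whenever $w_{ji}>0$.

Suppose that $U=\max_jU_j>2$. Then $|s_j-I_j|\le2bU$ for all $j$. At a positive coordinate of a stage attaining the maximum, $\Delta_{ji}=0$ gives $BU/2\le(2b^2+1)U$, which is false. Hence $U_j\le2$, $|s_j-I_j|\le4b$ and $|E_{ji}|\le1/8$.

From $\Delta_{j0}\ge0$ we get $U_j>0$. The equality $\Delta_{ji}=0$ at a positive coordinate then gives $B|U_j-1|\le5b^2$. Therefore $|U_j-1|\le1/(20b)$ and $\Delta_{ji}\le10b^2$.

We claim that if $I_j=2k$, with $k$ an integer and $|k|\le b/4$, then $\Delta_{ji}=0$ only for $i=k$. Put $x=I_j-s_j$. Up to a term independent of $i$, we have $\Delta_{ji}=\frac12(i-x)^2+E_{ji}$. If $\Delta_{ji}=0$ for some $i>k$, comparison with $\Delta_{jk}\ge0$ gives $x\ge k+\frac14$. A zero at some $i<k$ would likewise give $x\le k-\frac14$, so the two cases exclude each other. In the first case, $s_j\ge kU_j\ge k-1/80$, which contradicts $x+s_j=2k$. The second case is symmetric, and the claim follows. In particular, $I_{j+1}=(-1)^kbU_j$, with $U_j>\frac12$.

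Consider an interval on which $I_j$ takes both values $\pm b/2$. It contains $b/2$ subintervals with disjoint interiors, at the two ends of which $I_j$ equals consecutive even integers. The minimiser depends continuously on the parameters, so $I_{j+1}$ takes both values $\pm b/2$ on each subinterval. By induction, we obtain $(b/2)^m$ intervals with disjoint interiors, at the two ends of which the sets $\{i:\Delta_{mi}=0\}$ differ. A point belongs to at most two of these intervals. $\square$

*Proof of Theorem 3.2.* We use the pair of Section 6.2. Its diagonal entries $K_{kk}$ and its trace $\tau$ lie in $[1,3]$ for large $n$.

*Regularity and assertion (a).* Let $\beta>\frac12$, so that $K_{kk}=1+\mathcal O(\lambda^2)$ for all $k$. The set $\mathcal F$ is contained in the sum of three sets:

- the constant vectors with entries in $[-1,1]$;
- the image of a Euclidean unit ball of dimension $\mathcal O(\log^2n)$ under a linear map of norm $\mathcal O(\lambda)$ into $\ell^\infty$;
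- the Euclidean ball of radius $\sigma$ in the $n$ cloud coordinates.

By a volume estimate, the logarithm of the covering number of the second set at radius $\delta$ is $\mathcal O(\log^2n)(\lambda/\delta)^{1/\beta}\le\delta^{-1/\beta}$. By Schütt's theorem [12], the Euclidean unit ball of $\mathbb R^n$ is covered by $2^k$ sup-norm balls of radius $C(\log(2n/k)/k)^{1/2}$ for $1\le k\le n$, and of radius $C2^{-k/n}n^{-1/2}$ for $k\ge n$. After multiplication by $\sigma$, both radii are at most $k^{-\beta}$ times a constant depending on $\beta$. For large $n$, the pair is thus $\beta$-regular with $H$ depending only on $\beta$.

For every $\beta\ge\frac12$, we have
$$D_{K^2}(\mu,\nu)\ge\sigma^2\sum_{k\in\text{cloud}}(1/n-v_k)^2. \tag{A.2}$$
A measure with at most $n/2$ points therefore has discrepancy at least $n^{-2\beta}/2$.

*The cloud.* With probability tending to $1$, all the $\xi_k$ are at most $2\log n$. We work on this event, where $d_k\le n^{o(1)}\omega_k^{-1/p}$ for all $k$. On the cloud, $d_k=(c_0+o(1))(n\xi_k)^{1/p}$, with $c_0>0$ depending only on $p$ and $\beta$.

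Choose $\kappa_1<\kappa_2$ such that $\mathbb E\min\{1,c_0\kappa\xi_1^{1/p}\}$ equals $0.4$ at $\kappa_1$ and $0.9$ at $\kappa_2$. We consider $\alpha=\kappa n^{-2\beta-1/p}$, with $\kappa\in[\kappa_1,\kappa_2]$. For a solution $\mathbf v$ of (2.1), define the quadratic polynomial
$$F=\alpha^{-1}\sum_k(\omega_k-v_k)K_0^2(x_k,\cdot).$$
The residual $y$ equals $F$ off the cloud, and equals $F(x_c)+\sigma^2(1/n-v_k)/\alpha$ at a cloud point $k$. By (2.2),
$$\rho:=1-\sum_{k\in\text{cloud}}v_k=\frac1n\sum_{k\in\text{cloud}}\min\big\{1,\ \kappa n^{-1/p}(d_k-F(x_c))\big\}. \tag{A.3}$$
This quantity is continuous in $\alpha$.

The norm of $F$ in the RKHS of $K_0^2$ is at most $\|y\|$. By (2.2) and (2.3), $\|y\|\le(\boldsymbol\omega^T\mathbf d/\alpha)^{1/2}\le n^{\beta+1/p+o(1)}$. Since $x_c=\mathbf e_0+\mathcal O(\eta)$, we get
$$F(x_c)=F(\mathbf e_0)+o(n^{1/p}). \tag{A.4}$$
The constraint at the anchor $\mathbf e_0$ gives $F(\mathbf e_0)\le n^{o(1)}$. By (A.3) and the law of large numbers, $\rho\in[\frac13,1]$ throughout $[\kappa_1,\kappa_2]$, with probability tending to $1$.

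*The other points.* Freeze the cloud weights at their optimal values. The remaining problem has a unique residual, so we can identify $F$ by exhibiting weights that satisfy (2.2) off the cloud.

Write points as $(s,\mathbf a)\in\mathbb R\times\mathbb R^r$, and let $\mathcal B$ be the space of polynomials of degree at most two with no monomial $sa_i$. These monomials span the orthogonal complement of $\mathcal B$ in the RKHS of $K_0^2$. An element of $\mathcal B$ is recovered from arbitrary values at the anchors by finite differences, so the Lagrange basis has norms $\mathcal O(r\lambda^{-2})=n^{o(1)}$. The functions $K_0^2(x,\cdot)$, with $x$ an anchor, form the dual basis of $\mathcal B$. Let $Y\in\mathcal B$ interpolate $\mathbf d$ at the anchors; its norm is at most $n^{o(1)}$. Put
$$\Gamma=\frac{2\lambda^4\eta}\alpha=n^{\beta+1/p-\varepsilon+o(1)},\qquad\chi_{ji}=\frac{d_{ji}-Y(x_{ji})}{\Gamma\ell_j}.$$
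As $d_{ji}\le n^{\varepsilon+o(1)}\ell_j/\ell_m$, we have $|\chi_{ji}|\le n^{-\varepsilon+o(1)}\le1/32$.

Let $w$ minimise $\mathcal E$ for these values of $\rho$ and $\chi$. Give the switches the weights $\eta\ell_jw_{ji}$, and give the counterweight the weight $0$. Choose the anchor weights so that the component of $F$ in $\mathcal B$ is $Y$. The weight of an anchor $x$ is then its initial weight, plus $\rho\,\mathbb 1\{x=\mathbf e_0\}$, plus an error of size at most $n^{o(1)}(n^{-\varepsilon}+\eta+\alpha)$. It is positive, because the initial weight is $n^{-o(1)}$.

By the definition of $\mathbf a_*$, these weights give
$$F(s,\mathbf a)=Y(s,\mathbf a)+\Gamma\,s\,\mathbf z\cdot\mathbf a.$$
Condition (2.2) thus holds with equality at the anchors. At the switches, (6.1) gives
$$d_{ji}-F(x_{ji})=\Gamma\ell_j\Delta_{ji}, \tag{A.5}$$
so (2.2) follows from the optimality of $w$. Finally, $n^\varepsilon\omega_{ji}\ell_j\le\ell_m$ and $3\varepsilon<1/p$, so (6.1) yields
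$$\mathbf z\cdot\mathbf a_*\le-n^{-\beta}+\mathcal O(m\ell_m)\le-\tfrac12n^{-\beta}.$$
Hence $F(x_*)\le n^{o(1)}-n^{1/p-\varepsilon+o(1)}<0$, and (2.2) also holds at the counterweight.

*The events.* We now know that $F(\mathbf e_0)=Y(\mathbf e_0)$, so $F(x_c)=o(n^{1/p})$ by (A.4). By (A.3), $\rho$ tends in probability to $0.4$ at $\kappa_1$ and to $0.9$ at $\kappa_2$. It therefore takes the values $\frac12$ and $\frac34$, and $I_1$ takes the values $\pm b/2$. By (A.5) and Lemma 6.1, the window $[\kappa_1,\kappa_2]$ contains at least
$$\tfrac12(b/2)^m=\tfrac12\,\ell_m^{-\log(b/2)/\log(8b)}$$
events. For $b$ large and $\varepsilon$ small, this exceeds $n^{\beta+1/p-\delta/2}$ once $n$ is large.

A cloud point $k$ belongs to $J_\alpha$ if and only if $d_k\le F(x_c)+\sigma^2/(n\alpha)$. This threshold is common to the cloud, is continuous in $\alpha$, and tends to $0$ as $\alpha\to\infty$. The $d_k$ being almost surely distinct, the cloud points first enter at distinct events. At $\kappa_1$, every term in (A.3) is at least $-o(1)$, and the terms of the points outside $J_\alpha$ equal $1$. Hence at least $n/2$ points have entered. At the same value of $\alpha$, (A.2) shows that the discrepancy is at least $\sigma^2\rho^2/n\ge n^{-2\beta}/9$.

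It remains to apply the construction with $\lfloor c'n\rfloor$ in place of $n$, where $c'>0$ depends only on $p$ and $\beta$ and is small enough that $\kappa_1\lfloor c'n\rfloor^{-2\beta-1/p}\ge\alpha(n)$. $\square$
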